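# Slow Migration Can Reverse the Tragedy of the Commons for Distributed Renewable Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Feo, Fabbri, Faggian and Freni solve a network extraction game with aggregate crowding, assuming that every node feeds every extractor at a high rate, and find that competition depletes the stock. We study how far this conclusion extends. Take symmetric migration, an extractor at every node, and any of their three growth laws. At a uniform, locally contracting steady state, the stock of any differentiable Markov equilibrium lies in an explicit interval determined by the migration spectrum. For generic migration rates, local equilibria attain all but finitely many points of this interval. In particular, sufficiently slow migration forces *underexploitation* at such steady states. For two symmetric regions, logarithmic growth and utility, and sufficiently patient players, we construct equilibria on the whole state space that realize this reversal. Some have arbitrarily large welfare losses, while at one critical migration rate there is an equilibrium that is exactly efficient from uniform stocks. Finally, in the logarithmic case no equilibrium in Lipschitz strategies exists when two extractors are linked only through a reserve.

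*Keywords:* harvesting, networks, differential games, underexploitation.

## 1. Introduction

An agent who leaves a unit of a mobile resource in the water affects the other agents in two ways. Part of that unit migrates to them, which is a benefit. The unit also uses a carrying capacity that they share, which is a cost. Only the first effect is present in the network games with linear growth of Fabbri et al. (2020, 2024).

De Feo et al. (2025), henceforth DFFF, introduce the second effect through a growth rate that decreases with total biomass. They find a closed-form Markov equilibrium whose long-run stock is below the planner's and does not depend on the network. Their theorem requires every node to send resource directly to every extractor, at a rate above the equilibrium extraction rate. It leaves open what happens when links are slow or missing.

Competition is known to cause underharvesting in other models. The closest result is that of Fischer and Mirman (1992), who obtain it for two mutually harmful species, in discrete time and without migration. The intuition that the sign of the biological externality decides the sign of the distortion is theirs. Dutta and Sundaram (1993) obtain underexploitation of a single stock with discontinuous strategies. Martín-Herrán and Rincón-Zapatero (2005) identify fishery games with efficient Markov equilibria.

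One equilibrium does not settle the comparison with the planner, because differential games can have a continuum of them. Tsutsui and Mino (1990) found an interval of steady states supported by locally defined equilibria, and we borrow their local viewpoint. Dockner and Sorger (1996) and Jaakkola and Wagener (2026) study multiplicity with discontinuous strategies. These three papers have one state variable, so migration plays no role in them.

Here we compare the decay rates $\mu_2\le\dots\le\mu_n$ of migration with a crowding rate $\gamma$. With symmetric migration and no reserves, these numbers bound the stock at every uniform, locally contracting steady state of a differentiable equilibrium (Theorem 1). The stock is below the planner's if $\mu_2>\gamma$ and above it if $\mu_n<\gamma$. For generic rates the bounds are sharp among local equilibria, for any number of players and without requiring patience (Theorem 2). We know of no earlier bound of this kind.

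In the logarithmic case we also prove two global results. On two symmetric regions, patient players have equilibria in the strategy class of DFFF however slow migration is, and these realize the reversal (Theorem 3). A single missing link, however, can leave that class without any equilibrium (Theorem 4).

Section 2 recalls the model and Section 3 the planner's solution. Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

## 2. The Model

The nodes are $N=\{1,\dots,n\}$, with $n\ge2$. Each of the $f$ nodes in $F\subset N$ hosts an extractor, and the others are reserves. We write $e_i$ for the canonical basis, $\mathbf e=\sum_ie_i$, and $m=\langle\mathbf e,x\rangle$ for the total mass.

**Hypothesis (N1).** The resource moves from $i$ to $j$ at rate $b_{ij}\ge0$, with $b_{ii}=0$, and the network $B=(b_{ij})$ is strongly connected.

Let $D$ be diagonal with entries $-\sum_jb_{ij}$. The stock satisfies
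$$X'=G(X)-c,\qquad G(x)=\varphi(m)x+(D+B^\top)x,\qquad X\ge0,\quad c\ge0,$$
where $c_i=0$ for $i\notin F$. Player $i$ maximizes $\int_0^\infty e^{-\rho t}u(c_i)\,dt$, with $\rho>0$. Table 1 lists the three frameworks of DFFF. The constants $\Gamma,K,\delta$ are positive, and $\Gamma>\rho$ in (S1).

**Table 1**

| framework | $\varphi(m)$ | $u(c)$ | $\gamma$ |
|---|---|---|---|
| (S1), $\sigma>1$ | $\Gamma(1-m^{\sigma-1}/K)$ | $c^{1-\sigma}/(1-\sigma)$ | $(\sigma-1)(\Gamma-\rho)/\sigma$ |
| (S2), $0<\sigma<1$ | $m^{\sigma-1}-\delta$ | $c^{1-\sigma}/(1-\sigma)$ | $(1-\sigma)(\rho+\delta)/\sigma$ |
| (S3) | $\Gamma(1-K^{-1}\log m)$ | $\log c$ | $\Gamma/K$ |

In each framework, $\varphi$ and $(m\varphi(m))'$ are strictly decreasing.

### 2.1. Primitives of the system

Hypothesis (N1) is always in force. Except in Section 4.3, we also assume the following.

**Hypothesis (N2).** The matrix $B$ is symmetric (diffusion of Fick's type) and $F=N$.

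The eigenvalues of $D+B$ are then $0>-\mu_2\ge\dots\ge-\mu_n$. On the complete network with common rate $b$, every $\mu_k$ equals $nb$. A state proportional to $\mathbf e$ is called *uniform*.

## 3. The Social Planner Problem

By Theorem 1 of DFFF, the rule $c_i=\theta^*m$ with $\theta^*=(\rho+\gamma)/f$ maximizes the sum of the payoffs whenever it is admissible. Under (N2) it keeps uniform states uniform, so it is admissible and optimal from such states. The mass converges to the level $m^*$ given by
$$\varphi(m^*)=\rho+\gamma,\qquad\text{equivalently}\qquad (m\varphi)'(m^*)=\rho .$$
Thus $\gamma=-m^*\varphi'(m^*)$ measures crowding at the planner's steady state.

We attach a similar level to each migration mode. Put $m_1=m^*$, and for $k\ge2$ define $m_k$ by
$$\varphi(m_k)=\rho+\mu_k ,$$
with $m_k=0$ if there is no positive solution. Then $m_k-m^*$ has the sign of $\gamma-\mu_k$. We set $m_-=\min_km_k$ and $m_+=\max_km_k$.

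## 4. Strategic interaction

As in DFFF, the strategy set $\mathbb A_i$ consists of the Lipschitz maps $\psi_i:\mathbb R^n_+\to\mathbb R_+$ such that $\psi_i(x)\le\sum_jb_{ji}x_j$ whenever $x_i=0$.

**Definition 1.** A profile with $\psi_i\in\mathbb A_i$ is a *Markovian perfect equilibrium* (MPE) if, from every initial state, each player's extraction is optimal against the feedbacks of the others. As in the verification argument of DFFF, a deviation is any nonnegative locally integrable control that keeps the state nonnegative.

A *local equilibrium* is a Lipschitz profile on a ball in $(0,\infty)^n$ that leaves the ball invariant and is optimal against all deviations that keep the state in the ball.

A profile is *symmetric* if it commutes with the automorphisms of the weighted network.

Theorem 2 of DFFF gives an explicit $\hat\theta$ such that $\psi_i=\hat\theta m$ is an MPE when
$$0<\hat\theta<\min_{i\in F,\ j\ne i}b_{ji}. \tag{1}$$
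We write (1) with the inflow rates, which their proof uses. In (S3), $\hat\theta=\rho+\gamma$.

### 4.1. Long-run stocks

**Definition 2.** A profile $\psi$ *sustains* the stock $\bar m>0$ if:

- the uniform state $\bar x=\bar m\mathbf e/n$ is a steady state, with extraction $\bar c=\bar m\varphi(\bar m)/n>0$ at each node;
- $\psi$ is differentiable at $\bar x$, and the Jacobian $M$ of $G-\psi$ at $\bar x$ has $M+M^\top$ negative definite.

For a symmetric profile on a ring or complete network with a common rate, $M$ is circulant and hence normal. The condition on $M$ then says exactly that its eigenvalues have negative real parts.

The definition covers the equilibrium of DFFF whenever its long-run stock $\hat m$ is positive. In that case $M$ is symmetric, with eigenvalues $\hat m\varphi'(\hat m)$ and $n\hat\theta-\mu_k$, and (1) gives $\mu_2\ge n\min_{i\neq j} b_{ij}>n\hat\theta$.

**Theorem 1 (Bounds on the Long-Run Stock).** *Assume (N2) and any framework of Table 1. If an MPE or a local equilibrium sustains $\bar m$, then either*
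$$m_-<\bar m<m_+$$
*or $m_-=\bar m=m_+$.*

**Theorem 2 (Sharpness of the Bounds).** *Assume (N2) and any framework of Table 1. In (S3), assume also that no $b_{ij}$ equals $\gamma/n$ or that the network is vertex-transitive. Then all but finitely many $\bar m\in(m_-,m_+)$ are sustained by a real-analytic local equilibrium. On a vertex-transitive network this equilibrium can be chosen symmetric.*

The proofs are in Appendix A.1. The comparison with the planner follows at once.

**Corollary 1.** *Assume (N2).*

1. *If $\mu_2\ge\gamma$ and $\mu_n>\gamma$, every stock sustained in equilibrium is below $m^*$.*
2. *If $\mu_n\le\gamma$ and $\mu_2<\gamma$, every such stock is above $m^*$.*
3. *If $\mu_2=\mu_n=\gamma$, only $m^*$ can be sustained.*
4. *If $\mu_2<\gamma<\mu_n$ and Theorem 2 applies, local equilibria sustain stocks on both sides of $m^*$.*

Condition (1) gives $\mu_2>n\hat\theta>\gamma$, so it selects the first case. On the complete network with common rate $b$, the sign of the distortion changes at $b=\gamma/n$. This is where the net spillover $\partial G_i/\partial x_j=b-\gamma/n$ vanishes at the planner's steady state.

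Theorem 1 also limits depletion, since it gives $\varphi(\bar m)\le\rho+\max\{\gamma,\mu_n\}$. On a ring with rate $b$ one has $\mu_n\le4b$, so the resulting lower bound on the stock does not depend on the number of competitors.

### 4.2. Existence of symmetric Markovian equilibria under slow migration

A local equilibrium need not extend to the whole orthant. The next theorem shows that the reversal also occurs among MPE.

**Theorem 3 (Global Equilibria).** *Consider (S3) with $n=f=2$ and $b_{12}=b_{21}=b\in(0,\gamma]$. If $2b\neq\gamma$, let $\kappa$ be any number strictly between $2b/\gamma$ and $1$. If $2b=\gamma$, let $\kappa=1$. There is $\rho_0=\rho_0(b,\gamma,\kappa)>0$ such that, for $0<\rho<\rho_0$, the game has a symmetric MPE $\psi$, real-analytic away from the origin, with the following properties.*

1. *At uniform states, $\psi_1=\psi_2=\kappa\theta^*m$.*
2. *It sustains $\bar m=m^*e^{(1-\kappa)(\rho+\gamma)/\gamma}$, and the trajectory from every $x\ne0$ converges to $\bar m\mathbf e/2$.*
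3. *From a nonzero uniform state, each player's payoff equals the payoff from his share of the planner's extraction path, scaled by the factor $\kappa e^{1-\kappa}$.*

The proof is in Appendix A.2. Condition (1) fails throughout this range of $b$, and it holds for $b>\gamma$ when $\rho<b-\gamma$. Sufficiently patient players therefore have an MPE for every $b>0$. In the limit $\rho\to0$, the stocks in item 2 fill the interval of Theorem 1.

At $b=\gamma/2$, competition reproduces the planner's entire path from every uniform state, at a positive discount rate. For $b<\gamma/2$ the players keep too much stock, and the cost can be arbitrarily large. Indeed, take $\kappa$ small, then $b<\kappa\gamma/2$, then $\rho$ small: the factor $\kappa e^{1-\kappa}$ is as close to zero as we like. In the two-player equilibrium of DFFF the corresponding factor is $2/e$.

### 4.3. Networks with missing links

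We now drop (N2). Condition (1) also requires certain links to be present, and this part cannot simply be removed.

**Theorem 4 (Nonexistence).** *Consider (S3), and suppose that $b_{ji}=0$ for some $i\in F$ and $j\neq i$.*

1. *In any MPE, player $i$'s payoff is unbounded below on the positive states of every neighbourhood of $e_j$.*
2. *If some reserve $k$ has $b_{jk}b_{ki}>0$, there is no MPE.*

For example, the path on three nodes with a reserve in the middle has no MPE, whatever the migration rates. The obstruction comes from the Lipschitz requirement in $\mathbb A_i$, and we make no claim about less regular strategies. The proof is in Appendix A.3.

## 5. Conclusions

With aggregate crowding, the direction of the competitive distortion depends on the network. On Fick networks without reserves, the migration spectrum bounds the stocks sustained in the sense of Definition 2, and the bounds are generically sharp among local equilibria. In the logarithmic two-region game with patient players, underexploitation, exact efficiency and overexploitation all occur in globally defined equilibria.

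We have not bounded non-uniform steady states or those of networks with reserves. Global existence under slow migration remains open for more players, general discount rates and the other two growth laws.

## Appendix A. Technical Proofs

### A.1. Proofs for Section 4.1

At $\bar x=\bar m\mathbf e/n$, the matrix
$$S:=\rho I-G'(\bar x)=(\rho-\varphi(\bar m))I-(D+B)-\frac{\bar m\varphi'(\bar m)}n\,\mathbf e\mathbf e^\top$$
is symmetric. Its eigenvalues are $s_1=\rho-(m\varphi)'(\bar m)$ and $s_k=\rho+\mu_k-\varphi(\bar m)$ for $k\ge2$. Each $s_k$ has the sign of $\bar m-m_k$.

**Proof of Theorem 1.** Let $R=(\rho I-M)^{-1}$. If $v\ne0$ and $y=Rv$, then
$$\langle v,Rv\rangle=\langle(\rho I-M)y,y\rangle>0. \tag{2}$$

Start at $\bar x$ and let player $i$ extract $\psi_i(X)+h$, where $h$ is a small constant of either sign. Put $z=X-\bar x$. Near $\bar x$ we have $\langle z,(G-\psi)(\bar x+z)\rangle\le-\nu|z|^2$ for some $\nu>0$. Hence $|z(t)|\le|h|/\nu$ for all $t$, and the deviation is feasible. Uniformly in $t$,
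$$z'=Mz-he_i+o(h),\qquad c_i-\bar c=\big(G'(\bar x)z-z'\big)_i+o(h).$$

Let $Z=\int_0^\infty e^{-\rho t}z\,dt$. Since $z(0)=0$, we have $\int_0^\infty e^{-\rho t}z'\,dt=\rho Z$, and the first equation gives $Z=-(h/\rho)Re_i+o(h)$. By the second equation, the player's payoff changes by
$$-u'(\bar c)(SZ)_i+o(h)=\frac{h\,u'(\bar c)}{\rho}(SR)_{ii}+o(h).$$
Optimality forces $(SR)_{ii}=0$ for every $i$. In an orthonormal eigenbasis $(v_k)$ of $S$,
$$0=\operatorname{tr}(SR)=\sum_ks_k\langle v_k,Rv_k\rangle .$$
By (2), either all the $s_k$ vanish or both signs occur. ∎

**Proof of Theorem 2.** Exclude the values $\bar m=m_k$. In (S1) and (S2), where $m\varphi'(m)$ is strictly monotone, exclude also the finitely many $\bar m$ with $-\bar m\varphi'(\bar m)=nb_{ij}$ for some $i\ne j$. Then $S$ is invertible and indefinite. Moreover, either all off-diagonal entries of $S$ are nonzero or the network is vertex-transitive. Since $\bar m<m_+$, we have $\varphi(\bar m)>\rho$, so $\bar c>0$.

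*Step 1: the linearization.* Let $\Pi_\pm$ be the orthogonal projections on the positive and negative spectral subspaces of $S$. Choose $t_\pm>0$ so that $R_0=t_+\Pi_++t_-\Pi_-$ satisfies $\operatorname{tr}(SR_0)=0$.

In the vertex-transitive case, $SR_0$ commutes with the automorphisms. Its diagonal is then constant, hence zero, and we put $R_1=0$. Otherwise let $R_1$ be the antisymmetric matrix supported on the first row and column with
$$(R_1)_{1i}=-(SR_0)_{ii}/S_{i1},\qquad i\ge2.$$
The diagonal entries of $S(R_0+R_1)$ with $i\ge2$ vanish. So does the first, because $\operatorname{tr}(SR_1)=0$.

Put $R=t(R_0+R_1)$ and $M=\rho I-R^{-1}$. The symmetric part of $(R_0+R_1)^{-1}$ is positive definite, so we can fix $t>0$ small enough that $M+M^\top$ is negative definite. The matrix $SR$ is invertible and has zero diagonal.

*Step 2: the HJB system.* We solve
$$\rho V^i=u(\psi_i)+\langle\nabla V^i,G-\psi\rangle,\qquad \psi_j=(u')^{-1}(\partial_jV^j). \tag{3}$$
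Let $\Xi=u'(\bar c)(I-SR)$, with rows $\Xi_i$. At $\bar x$, the values $V^i=u(\bar c)/\rho$ and $\nabla V^i=\Xi_i$ satisfy (3), with $\psi=\bar c\,\mathbf e=G(\bar x)$.

Add $h_j\mathbf e$ to $\nabla V^j$. At this point, the derivative of the $i$-th right-hand side of (3) with respect to $h_j$ is
$$\frac{(u'(\bar c)I-\Xi)_{ij}}{u''(\bar c)}=\frac{u'(\bar c)}{u''(\bar c)}(SR)_{ij}.$$
This matrix is invertible. So (3) can be solved locally and analytically for the derivatives normal to the hyperplane $m=\bar m$.

The Cauchy–Kovalevskaya theorem (Folland, 1995, Chapter 1) states that an analytic first-order system in this form, with analytic data on the hyperplane, has a unique analytic local solution. We take the data $V^i=u(\bar c)/\rho+\langle\Xi_i,x-\bar x\rangle$ and obtain a solution with $\nabla V^i(\bar x)=\Xi_i$. In the vertex-transitive case, uniqueness makes it symmetric.

*Step 3: verification.* Let $\tilde M$ be the Jacobian of $G-\psi$ at $\bar x$. Differentiating (3) at $\bar x$ gives
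$$\rho\,\Xi=u'(\bar c)\big(G'(\bar x)-\tilde M\big)+\Xi\tilde M .$$
This is equivalent to $SR(\rho I-\tilde M)=S$, so $\tilde M=M$. Small balls around $\bar x$ are therefore invariant.

On such a ball $V^i$ is bounded, and $\psi_i$ maximizes $u(c)-c\,\partial_iV^i$. Integrating $(e^{-\rho t}V^i(X))'$ shows that any deviation staying in the ball yields at most $V^i(x)$, and that $\psi_i$ yields exactly $V^i(x)$. ∎

### A.2. Proof of Theorem 3

We reduce the HJB system to ordinary differential equations in the share of the first region. The study of two-player games through such equations follows Bressan and Priuli (2006). The main task is to keep the solution away from their singular set.

Put
$$r=\rho+\gamma,\qquad\varepsilon=\rho/r,\qquad a=b/r,\qquad p=x_1/m,\qquad q=1-p.$$
On $\Omega=\{(p,P,Q):1+qP>0,\ 1+pQ>0\}$ define
$$\alpha=\frac1{1+qP},\qquad\beta=\frac1{1+pQ},\qquad w=p(a-\beta)-q(a-\alpha),$$
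$$H_1=\log\alpha-\alpha-\beta-Pw,\qquad H_2=\log\beta-\alpha-\beta+Qw .$$
Under the extractions $c_1=r\alpha m$ and $c_2=r\beta m$, the state equation becomes
$$\frac{dp}{dt}=-rw,\qquad\frac{d\log m}{dt}=\Gamma-\gamma\log m-r(\alpha+\beta). \tag{4}$$

**Lemma 1 (Verification).** *Let $W_1,W_2$ be analytic on $[0,1]$, and put $P=W_1'$ and $Q=-W_2'$. Suppose that $(p,P,Q)\in\Omega$, that $\varepsilon W_i=H_i$, and that $w(0)<0<w(1)$. Then $\psi=(r\alpha m,r\beta m)$ is an MPE, with payoffs*
$$V^i(x)=\frac{\log m+W_i(p)}r+\frac{\log r+\Gamma/r}\rho. \tag{5}$$

*Proof.* The profile is homogeneous of degree one and smooth in $p$, hence Lipschitz. The signs of $w$ say that $r\alpha(0)<b$ and $r\beta(1)<b$, so $\psi_i\in\mathbb A_i$. We have $\partial_1V^1=(1+qP)/(rm)=1/\psi_1$ and likewise $\partial_2V^2=1/\psi_2$. By (4), system (3) reduces to $\varepsilon W_i=H_i$.

Consider a deviation $c_i$. The mass is bounded, and $m\varphi(m)\le C\sqrt m$ gives
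$$\int_T^{T+1}c_i\,dt\le m(T)+C\int_T^{T+1}\sqrt m\,dt. \tag{6}$$
So the payoff is well defined in $[-\infty,\infty)$. If $m$ reaches zero it stays there, because $(\log m)'\le\Gamma-\gamma\log m$, and the payoff is $-\infty$. Otherwise (3) gives
$$\int_0^Te^{-\rho t}\log c_i\,dt+e^{-\rho T}V^i(X(T))\le V^i(x).$$
Along $\psi$ equality holds and $\log m$ is bounded, so $\psi_i$ yields $V^i(x)$. Any deviation with $\limsup_{t\to\infty} e^{-\rho t}\log m(t)\ge0$ yields at most $V^i(x)$.

In the remaining case, $\log m(t)\le-2\eta e^{\rho t}$ for some $\eta>0$ and all large $t$. Put $d_T=\exp(-\eta e^{\rho T})$. By (6), $\int_T^{T+1}c_i\,dt\le C'd_T$ for large $T$. Since $\log c\le\log d_T+c/d_T$,
$$\int_T^{T+1}e^{-\rho t}\log c_i\,dt\le-\eta e^{-\rho}+C'e^{-\rho T}.$$
Summing over integers $T$ shows that the payoff is $-\infty$. ∎

We next record some identities. Let $A_1=1-pP$ and $A_2=1-qQ$, so that
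$$q\alpha A_1=\alpha-p,\qquad p\beta A_2=\beta-q .$$
Direct differentiation gives
$$\frac{\partial(H_1,H_2)}{\partial(P,Q)}=\begin{pmatrix}-w&p\beta^2A_1\\ q\alpha^2A_2&w\end{pmatrix}.$$
The determinant is $-\Delta$, where
$$\Delta=w^2+pq\alpha^2\beta^2A_1A_2=w^2+\alpha\beta(\alpha-p)(\beta-q). \tag{7}$$
With $g(t)=\log t-2t$ and $\Phi(t)=\log(t/a)+a/t-1$, substitution gives
$$H_1=g(a)+\Phi(\alpha)+(a-\beta)A_1,\qquad H_2=g(a)+\Phi(\beta)+(a-\alpha)A_2. \tag{8}$$
Note that $\Phi(a)=0$ and $\Phi'(t)=(t-a)/t^2$.

**Lemma 2 (The Undiscounted System).** *Fix $0<a\le1$ and $\lambda\in\mathbb R$, and put $\Lambda=\lambda-g(a)$. Assume that either $\Lambda>0$, or $\Lambda=0$ and $a=1/2$. Call a point of $\Omega$ good if*
$$\tfrac12<p\le1,\qquad H_1=H_2=\lambda,\qquad w>0,\qquad\Delta>0,\qquad\alpha>\beta .$$
*Every good point with $p=p_0<1$ lies on an analytic branch of good points over $[p_0,1]$.*

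*Proof.* We show that the set of good points with $p\ge p_0$ is compact. By the implicit function theorem, its projection on $[p_0,1]$ is a local homeomorphism. Compactness then makes it a covering, and the lemma follows. We use the identity
$$\log(\alpha/\beta)=w(P+Q), \tag{9}$$
which comes from $H_1=H_2$.

*Step 1: $\alpha$ and $\beta$ stay in a compact subset of $(0,\infty)$.* If $\beta\ge1$, then $Q\le0$ and $P<0$, which contradicts (9). So $\beta<1$. If $\alpha<1$, then $P>0$ and $\lambda\le\log\alpha$. So $\alpha\ge\min\{1,e^\lambda\}$.

Suppose that $\alpha\to\infty$ along a sequence. Then $0<A_1<1/q$, and (8) gives $\Phi(\alpha)=\Lambda+(\beta-a)A_1$. Hence $\beta>a$ eventually and $q\to0$. It follows that $A_2\to1$ and $\Phi(\beta)=\Lambda+(\alpha-a)A_2\to\infty$. This contradicts $a<\beta<1$.

Suppose that $\beta\to0$. Then $w=(p-q)a+q\alpha-p\beta\ge\min\{a,\alpha/2\}-\beta$ stays away from zero. Since $Q\ge1/\beta-1$, we get $H_2\to\infty$, a contradiction. In particular $Q$ is bounded.

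*Step 2: $w$ stays away from zero.* Suppose that $w\to0$ along a sequence on which $(p,\alpha,\beta)$ converges. If $\lim p<1$, then $P$ is bounded and (9) gives $\alpha=\beta$ in the limit. Then $0=w=(p-q)(a-\beta)$, so $\beta=a$. If $\lim p=1$, then $w\to0$ gives $\beta=a$ directly.

In both cases $H_2=\lambda$ yields $\Lambda=a-\alpha\le0$ in the limit. So $\Lambda=0$ and $\alpha=\beta=a=1/2$. But then $\Delta\to-(p-\frac12)^2/4<0$, a contradiction.

Now $H_1=\lambda$ bounds $P$. Every limit point thus lies in $\Omega$ and satisfies $H_1=H_2=\lambda$, $w>0$ and $\alpha\ge\beta$.

*Step 3: limit points are good.* If $\alpha=\beta$, then $qP=pQ$, while (9) gives $P+Q=0$. So $P=Q=0$ and $w=(p-q)(a-1)\le0$, which is impossible. Hence $\alpha>\beta$.

To prove $\Delta>0$, we may assume by (7) that $q>0$ and $A_1A_2<0$.

Suppose first that $A_1>0>A_2$. Then $\xi=\alpha-p>0$ and $\eta=q-\beta\in(0,q)$, and $w=(p-q)a+q\xi+p\eta$. Therefore
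$$w^2-\Delta=\alpha\beta\xi\eta\le(p+\xi)q\xi\eta\le pq\xi\eta+q^2\xi^2<w^2 .$$

Suppose now that $A_1<0<A_2$. By (8),
$$(a-\beta)|A_1|=\Phi(\alpha)-\Lambda,\qquad(\alpha-a)A_2=\Phi(\beta)-\Lambda. \tag{10}$$
If $\beta\ge a$, then (10) gives $\Phi(\alpha)\le\Lambda<\Phi(\beta)$, although $\Phi$ increases on $[a,\infty)$. If $\alpha\le a$, it gives $\Phi(\beta)\le\Lambda<\Phi(\alpha)$, although $\Phi$ decreases on $(0,a]$. So $d_1=\alpha-a$ and $d_2=a-\beta$ are positive, and $w=qd_1+pd_2$.

Integrating $\Phi'$ gives $\Phi(\alpha)\le d_1^2/(2a^2)$ and $\Phi(\beta)\le d_2^2/(2\beta^2)$. Since $\Lambda\ge0$, (10) yields
$$|A_1|\le\frac{d_1^2}{2a^2d_2},\qquad\beta^2A_2\le\frac{d_2^2}{2d_1}.$$
If $\alpha\le2a$, these bounds give $w^2-\Delta\le pq\,d_1d_2<w^2$. If $\alpha>2a$, we use instead $\alpha<2d_1$ and $q\alpha|A_1|=p-\alpha<p$, and obtain
$$w^2-\Delta=p\,(q\alpha|A_1|)\,\alpha\,(\beta^2A_2)<p^2d_2^2<w^2 .\qquad ∎$$

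**Proof of Theorem 3.** Put $a_0=b/\gamma$, so that $a=(1-\varepsilon)a_0$. Put also $t_0=\kappa/2<1$ and $\lambda=g(t_0)$. The function $g$ is strictly concave with its maximum at $1/2$, so Lemma 2 applies to $(a_0,\lambda)$. For small $\varepsilon\ge0$ we solve
$$H_1=\lambda+\varepsilon\int_{1/2}^pP,\qquad H_2=\lambda-\varepsilon\int_{1/2}^pQ,\qquad\alpha(\tfrac12)=\beta(\tfrac12)=t_0. \tag{11}$$
This problem is invariant under the reflection $(P,Q)(p)\mapsto(Q,P)(1-p)$.

*Step 1: the solution near $p=1/2$ when $2b\ne\gamma$.* At $p=1/2$ and $P=Q=2(1/t_0-1)$ we have, for every $a$,
$$w=0,\qquad H_1=H_2=\lambda,\qquad\Delta=t_0^2(t_0-\tfrac12)^2>0 .$$
So $(P,Q)$ is locally an analytic function of $p$, $a$ and $U=(H_1,H_2)$. Problem (11) becomes the differential equation $U'=\varepsilon(P,-Q)$ with $U(1/2)=(\lambda,\lambda)$. Its solution is analytic in $(p,\varepsilon)$, and is invariant under the reflection by uniqueness.

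Take $\varepsilon=0$ and $p=1/2$. By symmetry $\beta'=-\alpha'$. Differentiating $H_1=\lambda$ and the definition of $w$ gives $\alpha'=2(1-t_0)w'$ and $w'=2(a_0-t_0)+\alpha'$. Hence
$$w'(\tfrac12)=\frac{a_0-t_0}{t_0-1/2}>0,\qquad\alpha'(\tfrac12)>0 .$$
The points of this solution just to the right of $1/2$ are therefore good.

*Step 2: the solution near $p=1/2$ when $2b=\gamma$.* Now $a=(1-\varepsilon)/2$, $t_0=1/2$, and $\Delta$ vanishes at the centre. Put
$$\tau=p-\tfrac12,\qquad\alpha=\tfrac12+\tau y_1,\qquad\beta=\tfrac12-\tau y_2 .$$
Then $w=\tau(qy_1+py_2-\varepsilon)$, and
$$P=2+(4-8y_1)\tau+O(\tau^2),\qquad Q=2+(8y_2-4)\tau+O(\tau^2).$$
Expanding in $\tau$ gives
$$H_1=\lambda+2\varepsilon\tau+\tau^2T_1(\tau,y,\varepsilon),\qquad H_2=\lambda-2\varepsilon\tau+\tau^2T_2(\tau,y,\varepsilon),$$
where $T$ is analytic and
$$T_1(0,y,0)=2y_1^2+4y_1y_2-4y_2,\qquad T_2(0,y,0)=2y_2^2+4y_1y_2-4y_1 .$$
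Both vanish at $y=(2/3,2/3)$, where their Jacobian $\frac43\begin{pmatrix}4&-1\\-1&4\end{pmatrix}$ is invertible. So $T(\tau,y,0)=0$ has a holomorphic solution $y^0(\tau)$ near a small closed disc, along which $\partial_yT$ is invertible.

Problem (11) now reads
$$T(\tau,y(\tau),\varepsilon)=\frac{\varepsilon}{\tau^2}\int_0^\tau(P-2,\ 2-Q).$$
Work in the Banach space of bounded holomorphic $\mathbb C^2$-valued functions on the disc that are real for real $\tau$. Each of $P-2$ and $Q-2$ is $\tau$ times an analytic function of $(\tau,y)$. Hence both sides are $C^1$ maps of $(y,\varepsilon)$ into this space near $(y^0,0)$. There, the derivative of the equation in $y$ is multiplication by $\partial_yT$, which is invertible.

The implicit function theorem gives a locally unique solution $y^\varepsilon\to y^0$. By uniqueness it is invariant under the reflection, and it converges in $C^1$ on smaller discs. For $\varepsilon=0$,
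$$w=\tfrac23\tau+O(\tau^2),\qquad\alpha-\beta=\tfrac43\tau+O(\tau^2),\qquad\Delta=\big(\tfrac49-\tfrac1{36}\big)\tau^2+O(\tau^3).$$
So again $w'(1/2)>0$, and the points just to the right of $1/2$ are good.

*Step 3: continuation.* In either case fix $p_0$ slightly above $1/2$. By Lemma 2, the solution for $\varepsilon=0$ extends to $[p_0,1]$ with $w>0$ and $\Delta>0$. Along this compact branch, the implicit function theorem expresses $(P,Q)$ as an analytic function of $(p,U,a)$, for $p$ near $[p_0,1]$ and $(U,a)$ near $((\lambda,\lambda),a_0)$.

For small $\varepsilon$, the equation $U'=\varepsilon(P,-Q)$ therefore continues the local solution up to $p=1$. We extend it to $[0,1]$ by reflection. As $\varepsilon\to0$, the solution converges in $C^1[0,1]$ to the one for $\varepsilon=0$. Since $w(1/2)=0$ for every $\varepsilon$, it follows that for small $\varepsilon$ we have $w'(1/2)>0$ and that $w$ has the sign of $p-1/2$.

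*Step 4: conclusion.* For small $\varepsilon>0$, the functions $W_i=H_i/\varepsilon$ satisfy the hypotheses of Lemma 1 and give a symmetric MPE. Item 1 holds because $rt_0=\kappa\theta^*$.

By (4), $p(t)\to1/2$ and $\log m(t)\to(\Gamma-\kappa r)/\gamma=\log\bar m$. The Jacobian $M$ commutes with the exchange of the two nodes, so it is a symmetric matrix. By (4), its eigenvalues are $-\gamma$ and $-rw'(1/2)$. This proves item 2.

On uniform states, (5) holds with $W_i/r=g(\kappa/2)/\rho$. The planner's rule gives each player the same expression with $\kappa=1$. The difference is $\rho^{-1}\log(\kappa e^{1-\kappa})$, which proves item 3. ∎

### A.3. Proof of Theorem 4

*Item 1.* Let $V$ be player $i$'s payoff in an MPE $\psi$. It is a Borel function, bounded above near $e_j$. Suppose that it is also bounded below on the box $O=\{x>0:|x-e_j|_\infty<\eta\}$, for some $\eta\in(0,1/2)$.

The field $v=G-\psi$ is Lipschitz on $O$. Let $\Psi^s_t$ be the local flow of $v-se_i$, and fix $s>0$. Player $i$ can extract $\psi_i+s$ until time $t$ and then return to $\psi_i$. Locally uniformly on $O$, as $t\to0^+$, this gives
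$$V(x)-e^{-\rho t}V(\Psi_t^sx)\ge t\log(\psi_i(x)+s)+o(t).$$
Along the equilibrium itself, $\log\psi_i\le\log(\psi_i+s/2)$ gives
$$V(x)-e^{-\rho t}V(\Psi_t^0x)\le t\log(\psi_i(x)+s/2)+o(t).$$
For a test function $\chi$, the change of variables formula for Lipschitz flows yields
$$\frac1t\int\chi\,(V\circ\Psi^s_t-V)\longrightarrow-\int V\operatorname{div}\big(\chi\,(v-se_i)\big),$$
and the same holds with $s=0$. Subtracting the two inequalities, we obtain in the sense of distributions
$$\partial_iV\ge\frac1s\log\frac{\psi_i+s}{\psi_i+s/2}\ge\frac1{2(\psi_i+s)} .$$
After mollifying, this shows that the integral of $1/(\psi_i+s)$ along any segment of $O$ parallel to $e_i$ is at most $4\sup_O|V|$. By continuity of $\psi_i$, the same bound holds on the segment $\{e_j+he_i:0<h<\eta\}$.

Since $b_{ji}=0$, the definition of $\mathbb A_i$ forces $\psi_i(e_j)=0$. So $\psi_i(e_j+he_i)\le Lh$, where $L$ is a Lipschitz constant of $\psi_i$. Therefore
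$$\int_0^\eta\frac{dh}{Lh+s}\le4\sup_O|V|\qquad\text{for all }s>0,$$
which fails as $s\to0$.

*Item 2.* Suppose that an MPE exists, and let player $i$ deviate to $c_i=b_{ki}X_k$. This feedback belongs to $\mathbb A_i$. The following bounds are uniform over initial states in a box $O$ as above.

The mass is bounded above, so $\varphi(m)$ is bounded below and all extractions are bounded. Hence $X_j\ge1/4$ on some interval $[0,t_1]$. As $k$ is a reserve, $X_k'\ge b_{jk}X_j-CX_k$ at all times, for some $C>0$. Thus
$$X_k(t)\ge\tfrac14b_{jk}\min\{t,t_1\}\,e^{-Ct}.$$
The logarithm of the right-hand side is integrable against $e^{-\rho t}$. So $V$ is bounded below on $O$, which contradicts item 1. ∎
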